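\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Xb}{\overline X}
\newcommand{\Yb}{\overline Y}
\newcommand{\Xh}{\widehat X}
\newcommand{\Yh}{\widehat Y}
\newcommand{\Sh}{\widehat S}
\newcommand{\Th}{\widehat T}
\newcommand{\Pn}{\mathcal P_n}

\title{Skeletonized Interpolation without a Resolving Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skeletonized Interpolation factors a kernel matrix using pivots taken from a Chebyshev grid. The convergence theorem of Cambier and Darve requires this grid to interpolate the kernel to the target accuracy, so the grid can be much larger than the rank. This paper removes that requirement. We start from a coarse random grid, select pivots by increasing a determinant, and add five new points near every pivot. We prove an explicit uniform error bound for every grid size. On a resolving grid it gives the conclusion of Cambier and Darve. On a grid of only $O(r)$ points it gives, for every analytic kernel and with high probability, a rank-$r$ skeleton with uniform error $\sigma_{r+1}^{1-o(1)}$, using $O(r^2)$ kernel evaluations and $O(r^3)$ operations. This is the cost of forming and factoring the pivot block itself. We also show that the exponent in the trade-off between evaluations and accuracy is optimal up to a logarithmic factor, and that no deterministic method attains it.
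\end{abstract}

\section{Introduction}

Fast solvers for integral equations need low-rank factorizations of matrices $\K(X,Y)$, where $\K$ is a smooth real kernel on $\Omega\times\Omega$, $\Omega=[-1,1]^d$, and $X,Y\subset\Omega$ are large sets of points. A convenient factorization is the skeleton
\begin{equation}\label{eq:skel}
\K(x,y)\approx \K(x,\Yh)\,\K(\Xh,\Yh)^{-1}\K(\Xh,y),\qquad |\Xh|=|\Yh|=r_1 .
\end{equation}
If \eqref{eq:skel} is accurate on all of $\Omega\times\Omega$, the same pivots $\Xh,\Yh$ serve for every $X$ and $Y$.

Cambier and Darve \cite{CD} extract the pivots from tensor Chebyshev grids of $r_0$ nodes. They apply rank-revealing QR factorizations, with error $\epsilon$, to a weighted node matrix $K_w$. Their main theorem bounds the uniform error of \eqref{eq:skel} by $\epsilon$ times an unspecified polynomial in $r_0$ and $r_1$. It assumes that the grids \emph{resolve} the kernel, meaning that polynomial interpolation on them has error $\delta<\epsilon$.

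This assumption determines the cost of finding the pivots, which is $r_0^2$ kernel evaluations and $O(r_0^2r_1)$ operations, often with $r_0\gg r_1$. Cambier and Darve observe that coarser grids work in their experiments. The assumption cannot simply be dropped, however. With $\nu$ nodes per coordinate, the Chebyshev polynomial $T_\nu(x_1)$ is a kernel of rank one that vanishes on the whole grid. We determine what can be guaranteed with fewer evaluations than are needed to resolve the kernel.

\subsection{Notation}

The kernel is continuous throughout. We write $\|\cdot\|$ for the supremum norm of a function, $\Pn$ for the polynomials of total degree at most $n$ on $\Omega$, and $E_n(f)$ for the uniform distance from $f$ to $\Pn$. Constants in $O(\cdot)$ may depend on $d$. Table~\ref{tab} lists the other symbols.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
$a_r$ & Uniform distance from $\K$ to the kernels $\sum_{i=1}^r u_i(x)v_i(y)$\\
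$\delta_n$ & Uniform distance from $\K$ to $\Pn\otimes\Pn$\\
$\sigma_1\ge\sigma_2\ge\cdots$ & Singular values of $\K$ as an operator on $L^2(\Omega)$\\
$\Xb,\Yb$ & Pools of candidate points\\
$\Xh,\Yh,k$ & Current pivots and their number\\
$A$ & Pivot block $\K(\Xh,\Yh)$\\
$\Sh(x),\Th(y)$ & Vectors of Lagrange functions $\K(x,\Yh)A^{-1}$ and $A^{-1}\K(\Xh,y)$\\
$R(x,y)$ & Error $\K(x,y)-\K(x,\Yh)A^{-1}\K(\Xh,y)$\\
\bottomrule
\end{tabular}
\caption{Notation. For $k=0$ we set $R=\K$ and $\det A=1$.}\label{tab}
\end{table}

\subsection{Previous work}

Approximations of the form \eqref{eq:skel} were studied by Bebendorf \cite{Beb}. B\"orm and Grasedyck \cite{BG} took the pivots from an interpolation grid. Singh, Dutta and Ambikasaran \cite{SDA} recently extended the theorem of \cite{CD} to perturbed Chebyshev nodes. Their analysis also passes through the interpolation error of the grid.

The accuracy of well-chosen pivots is well understood. Schneider \cite{Sch} and Goreinov and Tyrtyshnikov \cite{GT} proved that $r$ pivots of maximal volume give error at most $(r+1)^2a_r$. For matrices, Ullrich \cite{Ull} replaced $a_r$ by the smaller Hilbert number, noted that local maximality suffices, and showed that the factor cannot be lowered below $r^2-1$. Gilles \cite{Gil} proved convergence rates for Gaussian elimination on functions, assuming that every pivot is within a fixed factor of the largest residual. Applied to a kernel, these results presuppose a search over the whole domain, or over a grid fine enough to stand in for it.

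Other methods avoid this search by using more structure. Proxy surfaces \cite{XC} rely on a differential equation satisfied by the kernel. The sublinear algorithms of Chiu and Demanet \cite{ChD} and Cortinovis and Ying \cite{CY} rely on incoherence or related conditions on the low-rank factors. Xia \cite{Xia} alternates progressive random sampling with pivoting, which is close in spirit to our algorithm. To our knowledge, no earlier result gives a uniform error comparable to $a_r$, for general analytic kernels, from samples that do not resolve the kernel.

Several of our tools are borrowed. The three pivot moves are those of the rank-revealing elimination of Schork and Gondzio \cite{SG}. Counting moves by the growth of a determinant is standard \cite{GE,DGTY}. Lemma~\ref{lem:prop} is an inequality of Logvinenko--Sereda type (see \cite{Kov}), and its reduction to rays follows Brudnyi and Ganzburg \cite{BrG}. Lemma~\ref{lem:sample} applies the sample compression argument of Littlestone and Warmuth \cite{LW} separately in each cell; see also \cite{Cla}.

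\subsection{Contribution}

\subsubsection{Overview of the method}

We divide $\Omega$ into coarse cells and draw a few random points in each. A polynomial that is small on half of every cell cannot be very large anywhere. It is therefore enough that the random points see typical values of the error $R$. The difficulty is that $R$ is fitted to these same points, and it vanishes at every point used as a pivot. We compensate by \emph{replenishing}: each time a cell supplies a pivot, it receives five new points. Only the cells that need more points get them.

\subsubsection{Distinguishing features of the method}

Suppose that $a_r\le\eta$ and $\delta_n\le\eta$. A grid resolving polynomials of degree $n$ costs of order $n^{2d}$ evaluations. Our main result, Theorem~\ref{thm:main}, and the lower bounds of Section~\ref{sec:lower} give the following picture.
\begin{enumerate}
\item For every $m\ge r$, we find with high probability, from $O(m^2)$ evaluations, a skeleton of rank at most $r$ with
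\begin{equation}\label{eq:trade}
\|R\|\le (r+3)^3\exp\!\Big(6\pi^2d\,n\Big(\frac{\log m}{m}\Big)^{1/d}\Big)\,\eta .
\end{equation}
No relation between $m$ and $n$ is required. For analytic kernels, $m=r$ gives error $\sigma_{r+1}^{1-o(1)}$.
\item With $O(n^{2d})$ evaluations the method is deterministic and $\|R\|\le 8(r+3)^2\eta$. This factor is independent of the grid, and the bound implies the conclusion of \cite{CD}.
\item Every method using $m^2$ evaluations, even an adaptive and randomized one, loses a factor $\exp(n/(11d\,m^{1/d}))$, up to a polynomial in $n$.
\item Well below resolution, every deterministic method loses a factor whose exponent is larger by order $r^{1/d}$.
\end{enumerate}
We keep formula \eqref{eq:skel} but change the pivot rule, and we make no new claim about the two QR factorizations of \cite{CD}. All results are in exact arithmetic. The constants are not optimized, and the gain we prove is asymptotic.

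\subsubsection{Organization of the paper}

Section~\ref{sec:alg} gives the algorithm and its convergence theorem. Section~\ref{sec:cost} specializes the theorem to given budgets, and Section~\ref{sec:lower} states the lower bounds. The longer proofs are in the appendix.

\section{Skeletonized Interpolation with replenishment}\label{sec:alg}

\subsection{The algorithm}

Divide $[0,\pi]^d$ into $q^d$ closed cubes of side $\pi/q$. Their images under $x=\cos\omega$, taken coordinatewise, are the \emph{cells}. For a cell $B$, let $\mu_B$ be the image of the uniform probability measure on its cube. The centers of the cubes map to the tensor Chebyshev grid with $q$ nodes per coordinate.

\begin{algo}\label{algo}
The inputs are integers $q,s\ge1$, a tolerance $\epsilon>0$ and a threshold $\rho>1$. Form each of the pools $\Xb,\Yb$ by drawing $s$ independent points from every $\mu_B$. Start with $k=0$ pivots and an empty stack $(p_1,\dots,p_k)$. Repeatedly perform the first of the following \emph{moves} that applies.
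\begin{enumerate}
\item \emph{Delete.} If $k\ge1$ and $p_k|(A^{-1})_{ji}|>\rho$ for some $i,j$, remove $\hat x_i$ and $\hat y_j$ from the pivots and remove $p_k$ from the stack.
\item \emph{Exchange.} If $|\Sh_i(x)|>\rho$ for some $i$ and $x\in\Xb$, replace $\hat x_i$ by $x$. Failing that, if $|\Th_j(y)|>\rho$ for some $j$ and $y\in\Yb$, replace $\hat y_j$ by $y$.
\item \emph{Insert.} Let $p=\max_{\Xb\times\Yb}|R|$. If $p\le\epsilon$, stop and return $\Xh,\Yh$. Otherwise append a maximizing pair to the pivots and push $p$ on the stack.
\end{enumerate}
When a point becomes a pivot for the first time, the move ends by adding to its pool five new independent points from its cell.
\end{algo}

Points never leave the pools. Each point is labeled by its cell and its order of arrival in that cell. When several choices are allowed, we take the first in a fixed ordering of labels and indices. Stopping is not counted as a move.

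\subsection{Theoretical convergence}

\subsubsection{Overview}

When step 3 is reached, the Lagrange functions and the error are bounded on the pools. Lemma~\ref{lem:sample} extends such bounds to half of every cell, and Lemma~\ref{lem:prop} extends them to all of $\Omega$. Every inserted pivot is then comparable to the true maximum of the error. This limits the number of moves, and hence the growth of the pools.

\subsubsection{Interpolation-related results}

Fix a degree $n\ge1$ and put
\begin{equation}\label{eq:F}
F=\exp(2\pi^2dn/q).
\end{equation}

\begin{lemma}[From half of each cell to the domain]\label{lem:prop}
Let $f$ be continuous on $\Omega$. If $\mu_B\{|f|>M\}<1/2$ for every cell $B$, then
\[ \|f\|\le F\,\big(M+2E_n(f)\big). \]
If $q\ge\pi n$, the same bound holds with $F=2$ as soon as every cell contains one point where $|f|\le M$.
\end{lemma}

We say that a pool \emph{controls} a function $\phi$ if $\mu_B\{\phi>\max_{\rm pool}\phi\}<1/2$ for every cell $B$. A state of the algorithm is \emph{good} if
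\begin{align*}
\Xb&\text{ controls }\ x\mapsto\max_i|\Sh_i(x)|\ \text{ and }\ x\mapsto\max_{y\in\Yb}|R(x,y)|,\\
\Yb&\text{ controls }\ y\mapsto\max_j|\Th_j(y)|\ \text{ and }\ y\mapsto\max_{x\in\Omega}|R(x,y)|.
\end{align*}
Empty maxima are zero. Because of replenishment, the next bound does not depend on the number of pivots.

\begin{lemma}[The pools remain representative]\label{lem:sample}
For each $t\ge0$, the probability that Algorithm~\ref{algo} makes at least $t$ moves and that its state after $t$ moves is not good is at most $20q^de^{-s/2}$.
\end{lemma}

Both lemmas are proved in the appendix.

\subsubsection{Skeletonization results}

A $k\times k$ matrix has spectral norm at most $k$ times its largest entry in modulus. Sampling a rank-$j$ approximation of $\K$ at the pivots therefore gives
\begin{equation}\label{eq:sv}
\sigma_{j+1}(A)\le k\,a_j,\qquad 0\le j<k .
\end{equation}

\begin{lemma}[Determinant and rank]\label{lem:det}
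After $t$ moves, $A$ is invertible and
\begin{equation}\label{eq:det}
|\det A|\ge\rho^{(t-k)/2}\,p_1\cdots p_k .
\end{equation}
Whenever step 3 is reached, all entries of $A^{-1}$ have modulus less than $\rho/\epsilon$. If $\rho(r+1)^2a_r\le\epsilon$, then $k\le r$ at step 3, and $k\le r+1$ at all times.
\end{lemma}

\begin{proof}
Let $\Phi=|\det A|/(p_1\cdots p_k)$, which starts at $1$. By the Schur complement formula, an insertion changes neither $\Phi$ nor $t-k$. By Cramer's rule, an exchange multiplies $\Phi$ by $|\Sh_i(x)|$ or $|\Th_j(y)|$, and a deletion multiplies it by $p_k|(A^{-1})_{ji}|$. These factors exceed $\rho$, while $t-k$ grows by one or two. This proves \eqref{eq:det}.

At step 3 with $k\ge1$, no deletion applies and $p_k>\epsilon$, which bounds the entries of $A^{-1}$. Hence $1/\sigma_k(A)<k\rho/\epsilon$, and \eqref{eq:sv} gives $\epsilon<\rho k^2a_{k-1}$. Under the stated hypothesis this excludes $k=r+1$. Since $k$ grows only at step 3, and only by one, both bounds on $k$ follow.
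\end{proof}

Given $r\ge0$ and any $\delta\ge\delta_n$, define
\begin{equation}\label{eq:Gamma}
\theta=\rho(r+1)\delta/\epsilon,\qquad \Gamma=F^2(1+2\theta)^2 .
\end{equation}

\begin{lemma}[Bounds on the whole domain]\label{lem:glob}
If step 3 is reached in a good state with $k\le r$, then
\[ \|\Sh_i\|,\ \|\Th_j\|\le F(\rho+2\theta)\quad\text{for all } i,j,\qquad \|R\|\le\Gamma\max(p,\epsilon). \]
If $q\ge\pi n$, this holds with $F=2$ whether or not the state is good.
\end{lemma}

\begin{proof}
Every slice $\K(\cdot,y)$ or $\K(x,\cdot)$ is within $\delta$ of $\Pn$. The function $\Sh_i$ is a combination of $k$ slices with coefficients bounded by $\rho/\epsilon$, so $E_n(\Sh_i)\le\theta$. No exchange applies, so $\max_i|\Sh_i|\le\rho$ on $\Xb$. Since $\Xb$ controls this maximum, Lemma~\ref{lem:prop} gives $\|\Sh_i\|\le F(\rho+2\theta)$. The same argument applies to $\Th_j$.

For $y\in\Yb$, we have $R(\cdot,y)=\K(\cdot,y)-\sum_j\K(\cdot,\hat y_j)\Th_j(y)$, so $E_n(R(\cdot,y))\le(1+k\rho)\delta\le\theta\epsilon$. The second function controlled by $\Xb$ is at most $p$ on $\Xb$. Lemma~\ref{lem:prop} gives
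\[ |R(x,y)|\le F(p+2\theta\epsilon),\qquad x\in\Omega,\ y\in\Yb. \]
This bounds, on $\Yb$, the second function controlled by $\Yb$. For any $x\in\Omega$, the identity $R(x,\cdot)=\K(x,\cdot)-\sum_i\Sh_i(x)\K(\hat x_i,\cdot)$ gives
\[ E_n(R(x,\cdot))\le\big(1+kF(\rho+2\theta)\big)\delta\le F(1+2\theta)\theta\epsilon . \]
One more application of Lemma~\ref{lem:prop} yields $\|R\|\le F^2(p+4\theta\epsilon+4\theta^2\epsilon)\le\Gamma\max(p,\epsilon)$. When $q\ge\pi n$, use the second part of Lemma~\ref{lem:prop} throughout.
\end{proof}

\subsubsection{Link with the node matrix and the continuous SVD}

Let $\ell_1,\dots,\ell_\nu$ be the Lagrange polynomials of the $\nu$ Chebyshev nodes of the first kind. Discrete orthogonality of the Chebyshev polynomials gives Fej\'er's inequality
\begin{equation}\label{eq:fejer}
\sum_{i=1}^\nu\ell_i(x)^2=\frac1\nu\Big(1+2\sum_{j=1}^{\nu-1}T_j(x)^2\Big)\le2,\qquad x\in[-1,1].
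\end{equation}
The matrix $K_w$ of \cite{CD} samples $\K$ on two tensor grids of $r_0=\nu^d$ such nodes. Each row and column is scaled by the square root of its weight, a product of $d$ factors $\frac\pi\nu\sin\frac{(2i-1)\pi}{2\nu}$.

\begin{lemma}\label{lem:link}
If interpolation on these grids has uniform error at most $\delta$, then $a_r\le\delta+r_0^2\,\sigma_{r+1}(K_w)$. Moreover, for every $n$,
\[ a_r\le3(n+1)^{2d}\max(\sigma_{r+1},\delta_n). \]
\end{lemma}

\begin{proof}
In the interpolant, replace $K_w$ by its truncated SVD of rank $r$. The weights are at least $\pi^d/r_0^2$, and by \eqref{eq:fejer} the two Lagrange vectors have Euclidean norm at most $2^{d/2}$. The interpolant thus changes by at most $(2/\pi)^dr_0^2\sigma_{r+1}(K_w)$.

For the second bound, take $G\in\Pn\otimes\Pn$ with $\|\K-G\|=\delta_n$. Then $\sigma_{r+1}(G)\le\sigma_{r+1}+2^d\delta_n$. The squares of the orthonormal Legendre basis of $\Pn$ sum to at most $2^{-d}(n+1)^{2d}$ at each point. So $G$ is uniformly within $2^{-d}(n+1)^{2d}\sigma_{r+1}(G)$ of its truncated SVD.
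\end{proof}

\subsubsection{Convergence on an arbitrary grid}

\begin{theorem}[Convergence without a resolving grid]\label{thm:main}
Let $q,n\ge1$, $r\ge0$, $\rho>1$, $\epsilon>0$ and $0<\gamma<1$, and assume that $\rho(r+1)^2a_r\le\epsilon$. With $F,\theta,\Gamma$ as in \eqref{eq:F} and \eqref{eq:Gamma}, let
\[ N=(r+1)\Big(1+\frac{2\log((r+1)\Gamma)}{\log\rho}\Big),\qquad s\ge2\log\frac{20(N+1)q^d}{\gamma},\qquad P=sq^d+5N . \]
Then, with probability at least $1-\gamma$, Algorithm~\ref{algo} stops after at most $N$ moves, $P^2$ kernel evaluations and $O(NP^2)$ operations. Its output has rank $r_1\le r$, its Lagrange functions are bounded by $F(\rho+2\theta)$, and for all $x,y\in\Omega$,
\[ \big|\K(x,y)-\K(x,\Yh)\K(\Xh,\Yh)^{-1}\K(\Xh,y)\big|\le F^2(1+2\theta)^2\,\epsilon . \]
If $q\ge\pi n$, one may instead take the Chebyshev grid of cell centers for both pools and omit replenishment. The conclusions then hold deterministically, with $F=2$ and $P=q^d$.
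\end{theorem}

The proof is in the appendix. The degree $n$ is a free parameter and may be far larger than $q$. The theorem uses the existence of a good polynomial approximation of $\K$, but the samples need not determine that polynomial.

The hypothesis on $a_r$ enters only through \eqref{eq:sv} with $j=r$ and $k=r+1$. By \cite[Lemma 2]{Ull}, one may therefore replace $a_r$ in it by the supremum of the $r$th Hilbert numbers of the sample matrices of $\K$.

\section{Computational complexity}\label{sec:cost}

Let $\eta>0$ be an upper bound for $a_r$ and $\delta_n$. Choose $\delta=\eta$ and $\epsilon=\rho(r+1)^2\eta$. Then $\theta=1/(r+1)$, and Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:quasi}
\|R\|\le\rho F^2(r+3)^2\eta .
\end{equation}
We use this choice throughout the section. The costs below are those of finding the pivots. As in \cite{CD}, the outer factors for $\K(X,Y)$ take $r_1(|X|+|Y|)$ further evaluations.

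\subsection{Resolving grids}

\begin{corollary}\label{cor:res}
Suppose that Chebyshev grids of $r_0=\nu^d$ nodes interpolate $\K$ within $\delta>0$. For every $r$, a deterministic computation with $O(r_0^2)$ evaluations gives a skeleton of rank at most $r$ with
\[ \|R\|\le8(r+3)^2\max(a_r,\delta)\le8(r+3)^2\big(\delta+r_0^2\,\sigma_{r+1}(K_w)\big). \]
\end{corollary}

\begin{proof}
Use \eqref{eq:quasi} with $n=d\nu$, $q=\lceil\pi n\rceil$, $\rho=F=2$ and $\eta=\max(a_r,\delta)$, and then Lemma~\ref{lem:link}.
\end{proof}

In the setting of \cite{CD}, both $\delta$ and $\sigma_{r_1+1}(K_w)$ are at most the error of the rank-revealing factorization. Corollary~\ref{cor:res} thus gives their conclusion, for our pivots, with the explicit polynomial $8(r_1+3)^2(1+r_0^2)$. This endpoint is what the maximal volume theory \cite{Sch,GT,Ull} leads one to expect. The main novelty lies at smaller budgets.

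\subsection{Coarse grids}

\begin{corollary}\label{cor:budget}
Let $m\ge r\ge2$. With $O(m^2)$ evaluations and $O(rm^2)$ operations, Algorithm~\ref{algo} finds, with probability at least $1-1/m$, a skeleton of rank at most $r$ satisfying \eqref{eq:trade}.
\end{corollary}

\begin{proof}
Take $q=\lceil(m/\log m)^{1/d}\rceil$, $\rho=(r+1)F$ and $\gamma=1/m$. Then \eqref{eq:quasi} implies \eqref{eq:trade}. Since $\Gamma\le3F^2$, we have $(r+1)\Gamma\le\rho^2$ and $N\le5(r+1)$. Hence $s=O(\log m)$ suffices, and $P=O(m)$. If the algorithm is halted after $N$ moves, the cost bounds hold on every run.
\end{proof}

If $\K$ is analytic in a neighborhood of $\Omega\times\Omega$, its Chebyshev series converges geometrically. After scaling $\K$, there is then a $\kappa>0$ with
\begin{equation}\label{eq:an}
\delta_n\le e^{-\kappa n}\qquad\text{for all } n .
\end{equation}

\begin{corollary}[Analytic kernels at the cost of the pivot block]\label{cor:an}
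Assume \eqref{eq:an}. Let $r\ge2$, and let $\sigma\in(0,1)$ be an upper bound for $\sigma_{r+1}$. With $O(r^2)$ evaluations and $O(r^3)$ operations, Algorithm~\ref{algo} finds, with probability at least $1-1/r$, a skeleton of rank at most $r$ with
\[ \|R\|\le C\,r^3\log^{2d}(e/\sigma)\;\sigma^{\,1-C(\log r/r)^{1/d}}, \]
where $C$ depends only on $d$ and $\kappa$. For a kernel of infinite rank and $\sigma=\sigma_{r+1}$, the right side is $\sigma_{r+1}^{1-o(1)}$ as $r\to\infty$.
\end{corollary}

\begin{proof}
Take $n=\lceil\kappa^{-1}\log(1/\sigma)\rceil$. By Lemma~\ref{lem:link}, Corollary~\ref{cor:budget} applies with $\eta=3(n+1)^{2d}\sigma$ and $m=r$. For the last claim, note that $\sigma_{r+1}\le2^d\delta_j$ whenever $(j+1)^d\le r$. So $\log(1/\sigma_{r+1})$ grows at least like $r^{1/d}$, and the prefactor is $\sigma_{r+1}^{-o(1)}$.
\end{proof}

As an example, consider $1/\|x-y\|_2$ on two well-separated cubes in $\mathbb R^3$, with target accuracy $e^{-\ell}$. Multipole expansions show that rank $O(\ell^2)$ suffices, while the grid prescribed by interpolation has of order $\ell^3$ nodes. The cost of guaranteed pivot selection drops from order $\ell^6$ evaluations and $\ell^8$ operations to $O(\ell^4)$ and $O(\ell^6)$. The algorithm makes no use of the differential equation, so the same saving holds for every analytic kernel with this rank growth.

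\section{Optimality}\label{sec:lower}

\subsection{The problem}

Let $r,n,Q\ge1$ and $\eta>0$, and consider all kernels with $a_r\le\eta$ and $\delta_n\le\eta$. A \emph{method with budget $Q$} evaluates the kernel exactly at no more than $Q$ points and returns a continuous function, which need not be a skeleton. The points may be chosen adaptively and at random, by any measurable rule. The method has \emph{amplification} $\Lambda$ if, for each of these kernels, its uniform error is at most $\Lambda\eta$ with probability at least $3/4$. By scaling, the attainable values of $\Lambda$ do not depend on $\eta$.

For $Q$ at least a constant times $r^2$, Corollary~\ref{cor:budget} achieves
\begin{equation}\label{eq:upper}
\log\Lambda=O\big(n\,Q^{-1/(2d)}(\log Q)^{1/d}+\log(r+1)\big).
\end{equation}

\subsection{Lower bounds}

\begin{theorem}[All methods]\label{thm:rand}
Every method with budget $Q$ satisfies
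\[ \Lambda+1\ge\frac{e^L}{200\cdot2^d(n+1)^{2d}},\qquad L=\Big\lfloor\frac{n}{11d\,Q^{1/(2d)}}\Big\rfloor . \]
This remains true if the method only has to handle kernels in $\Pn\otimes\Pn$ with $a_1\le\eta$ and $\|\K\|\le2e^n\eta$.
\end{theorem}

Up to polynomial prefactors, the exponent in \eqref{eq:upper} is therefore optimal within a factor $O((\log Q)^{1/d})$. In particular, an amplification polynomial in $n$ requires at least of order $(n/\log n)^{2d}$ evaluations, which is nearly a resolving grid.

For $\eta=\frac12e^{-(\kappa+1)n}$, the kernels in Theorem~\ref{thm:rand} satisfy \eqref{eq:an} and have $\sigma_2\le2^d\eta$. With $O(r^2)$ evaluations, a loss of order $r^{-1/d}$ in the exponent of $\sigma$ in Corollary~\ref{cor:an} is thus unavoidable.

\begin{theorem}[Deterministic methods]\label{thm:det}
There is a constant $C$, depending only on $d$, such that if $Q\ge r^2$ and $n\ge CQ^{1/(2d)}$, every deterministic method with budget $Q$ satisfies
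\[ \Lambda+1\ge\frac1{2^{d+1}r}\exp\Big(\frac n{28d}\Big(\frac{r^2}Q\Big)^{1/(2d)}\Big). \]
\end{theorem}

Take $Q$ to be a large fixed multiple of $r^2$, and let $r\to\infty$ with $n\ge CQ^{1/(2d)}$. Every fixed grid and every deterministic pivot search then loses a factor exponential in $n$, whereas Algorithm~\ref{algo} loses $e^{o(n)}$.

\section{Conclusion}

Skeletonized Interpolation has a uniform error guarantee even when its grid does not interpolate the kernel, provided that the grid is random and is replenished where pivots are taken. For analytic kernels, the decay rate of the singular values is then reached at the cost of handling one $r\times r$ matrix. Two questions remain open. One is whether the factor $(\log Q)^{1/d}$ in \eqref{eq:upper} is needed. The other is how the method behaves in floating-point arithmetic at moderate accuracy, which we have not tested.

\appendix
\section{Proofs of the theorems}

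\begin{proof}[Proof of Lemma~\ref{lem:prop}]
Let $h\in\Pn$ be a best approximation of $f$. It suffices to find a point where $|f|\le M$ and $|h|\ge\|h\|/F$, since then
\[ \|f\|\le\|h\|+E_n(f)\le F(M+E_n(f))+E_n(f). \]
We may assume $h\ne0$. Let $\omega^*\in[0,\pi]^d$ maximize $|h(\cos\omega)|$, and let $B$ be a cell whose cube contains $\omega^*$. In polar coordinates about $\omega^*$, a uniform point of this cube is $\omega^*+tv$. Here $\omega^*+v$ is the point where the ray leaves the cube, and $t\in[0,1]$ is independent of $v$ with density $d\,t^{d-1}$. For fixed $v$, put
\[ g(t)=h(\cos(\omega^*+tv))/h(\cos\omega^*). \]
This is a finite sum of exponentials with real frequencies of modulus at most $n\|v\|_\infty\le\tau:=\pi n/q$. On $\mathbb R$ it is real and $|g|\le1=g(0)$, so $g'(0)=0$.

The function $e^{i\tau z}g(z)$ is bounded and holomorphic in the upper half-plane. The logarithm of its modulus is therefore at most the Poisson integral of its boundary values \cite[Chapter II]{Gar}. At $z=ib$, $b>0$, this reads
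\[ \int_{\mathbb R}\frac{-\log|g(t)|}{t^2+b^2}\,\mathrm dt\le\pi\tau-\frac\pi b\log|g(ib)| . \]
Since $g(ib)=1+O(b^2)$, monotone convergence gives $\int_{\mathbb R}-t^{-2}\log|g(t)|\,\mathrm dt\le\pi\tau$. On $(0,1]$ we have $d\,t^{d-1}\le d\,t^{-2}$. Averaging over $v$, we obtain
\[ \int\log\frac{\|h\|}{|h|}\,\mathrm d\mu_B\le d\pi\tau=\tfrac12\log F . \]
By Markov's inequality, $\mu_B\{|h|\ge\|h\|/F\}\ge1/2$. This set meets $\{|f|\le M\}$, whose measure exceeds $1/2$.

If $q\ge\pi n$, then $\tau\le1$. Bernstein's inequality for bounded functions of exponential type $\tau$ gives $|g''|\le\tau^2$. Hence $g\ge1/2$ on $[0,1]$, and $|h|\ge\|h\|/2$ on all of $B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
For each pool and each cell, draw in advance the infinite independent sequence from which its points are taken. Fix one pool, one cell $B$ with sequence $\xi_1,\xi_2,\dots$, and one of the two functions $\phi$ that this pool must control. In all four cases, $\phi$ is determined by the pivots and by the \emph{other} pool.

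Let $u\ge0$ and $J\subset\{1,\dots,s+5u\}$ with $|J|=u$. Define the \emph{$J$-run} as Algorithm~\ref{algo} with the points $\xi_i$, $i\notin J$, ignored in steps 2 and 3. If it makes $t$ moves, let $\phi_J$ be the function $\phi$ after these moves. Otherwise let $\phi_J=0$. By construction, $\phi_J$ is independent of $(\xi_i)_{i\notin J}$. Put
\[ G_J=\big\{x:\ \mu_B\{\phi_J>\phi_J(x)\}\ge1/2\big\}. \]
If $H$ is the distribution function of $\phi_J$ under $\mu_B$, then $G_J=\{H(\phi_J)\le1/2\}$, so $\mu_B(G_J)\le1/2$. Let $\mathcal E_J$ be the event that $\xi_i\in G_J$ for all $i\le s+5u$ outside $J$. By independence, its probability is at most $2^{-s-4u}$.

Now suppose the true run makes $t$ moves. Let $J$ index the points $\xi_i$ that have been pivots during these moves, and let $u=|J|$. The points of the sequence now in the pool are exactly $\xi_1,\dots,\xi_{s+5u}$.

We claim that the $J$-run makes the same first $t$ moves. Assume that the two runs agree so far. They then have the same pivots, stack and pools. The deletion test does not involve the pools. In steps 2 and 3, the candidates of the $J$-run form a subset of those of the true run, and this subset contains the candidate that the true run chooses. An exchange test that finds nothing in the true run thus finds nothing in the $J$-run. The first admissible exchange, or the first maximizing pair, is also the same in both. This proves the claim, and so $\phi=\phi_J$.

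If the condition defining control fails in the cell $B$, then every pool point lies in $G_J$, and $\mathcal E_J$ occurs. The binomial theorem gives $\binom ju\le5^u(6/5)^j$. The probability that some $\mathcal E_J$ occurs is therefore at most
\[ \sum_{u\ge0}\binom{s+5u}u2^{-s-4u}\le(3/5)^s\sum_{u\ge0}(0.7776)^u\le5e^{-s/2}. \]
A union bound over two pools, $q^d$ cells and two functions completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sample} and the choice of $s$, with probability at least $1-\gamma$ every state reached after at most $N$ moves is good. Assume this, and consider a state reached after $t$ moves, where $1\le t\le\lfloor N\rfloor+1$. By Lemma~\ref{lem:det}, it has $1\le k\le r+1$.

Each $p_j$ on its stack was recorded at step 3, in an earlier and hence good state with $j-1\le r$ pivots. The skeleton of that state has rank at most $j-1$, and $p_j>\epsilon$. Lemma~\ref{lem:glob} therefore gives $a_{j-1}\le\Gamma p_j$. With \eqref{eq:det} and \eqref{eq:sv},
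\[ \rho^{(t-k)/2}\prod_{j=1}^kp_j\le|\det A|\le\prod_{j=1}^k k\,a_{j-1}\le(k\Gamma)^k\prod_{j=1}^kp_j . \]
It follows that $t\le k+2k\log(k\Gamma)/\log\rho\le N$. Move number $\lfloor N\rfloor+1$ is thus never made. The algorithm stops in a good state with $p\le\epsilon$, and Lemmas~\ref{lem:det} and~\ref{lem:glob} give the bounds on the rank, the Lagrange functions and the error. When $q\ge\pi n$, Lemma~\ref{lem:glob} needs only one pool point in each cell, so the same argument applies without randomness.

A move adds at most five points to each pool, so the pools have at most $P$ points. Only the entries of $\K(\Xb,\Yb)$ are ever evaluated. We store $A^{-1}$, $\Sh(\Xb)$, $\Th(\Yb)$ and $R(\Xb,\Yb)$. By the bordering and Sherman--Morrison formulas, a move changes these arrays by updates of bounded rank, at cost $O(P^2)$. Extending them to a new pool point costs $O((k+1)P)$. The total is $O(NP^2)$.
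\end{proof}

The last two proofs share some notation. Write $z=(x,y)$. Let $V_D$ be the space of polynomials of degree less than $D$ in each of the $2d$ variables, and let $(\varphi_\alpha)$ be its Lagrange basis on the tensor Chebyshev grid. Each $\varphi_\alpha$ is a kernel of rank one, and so are its powers. Give $V_D$ the inner product that makes this basis orthonormal, with norm $|\cdot|_D$. By \eqref{eq:fejer},
\begin{equation}\label{eq:VD}
\sum_\alpha\varphi_\alpha(z)^2\le4^d,\qquad \|f\|\le2^d|f|_D\quad(f\in V_D).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
We hide a tall kernel of rank one in Gaussian polynomial noise. We may assume $L\ge1$, and we scale so that $\eta=100\cdot2^d(n+1)^{2d}$.

\emph{The kernels.} Give $\mathcal H=\Pn\otimes\Pn$ the $L^2$ norm $|\cdot|$ of the product arcsine probability measure. Its orthonormal Chebyshev basis has at most $(n+1)^{2d}$ elements, each bounded by $2^d$. A standard Gaussian element $W$ of $\mathcal H$ thus has $\mathbb E\|W\|\le\eta/100$, and $\|W\|\le\eta$ with probability at least $0.99$.

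Let $D=\lceil11Q^{1/(2d)}\rceil$ and $v_\alpha=(e\varphi_\alpha)^L$. Since $d(D-1)L\le n$, the $L$th power of any element of $V_D$ lies in $\mathcal H$. Also $e^L\le\|v_\alpha\|\le(2^de)^L\le e^n$. When $\|W\|\le\eta$, the kernels $W$ and $W\pm v_\alpha$ therefore satisfy all the restrictions in the theorem.

\emph{Most $v_\alpha$ are hard to see.} Fix at most $Q$ points. Let $\Pi_D$ and $\Pi$ be the orthogonal projectors, in $V_D$ and $\mathcal H$, onto the span of the representers of evaluation at these points. Then $\sum_\alpha|\Pi_D\varphi_\alpha|_D^2=\operatorname{tr}\Pi_D\le Q$. So at least three quarters of the $D^{2d}$ indices satisfy $|\Pi_D\varphi_\alpha|_D^2\le4\cdot11^{-2d}$. For these indices, \eqref{eq:VD} gives $\|\Pi_D\varphi_\alpha\|\le2(2/11)^d<1/e$. The element $(e\Pi_D\varphi_\alpha)^L$ of $\mathcal H$ has norm at most one and agrees with $v_\alpha$ at the chosen points. It has the same image under $\Pi$ as $v_\alpha$, so
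\begin{equation}\label{eq:hidden}
|\Pi v_\alpha|\le1\quad\text{for at least three quarters of the indices }\alpha .
\end{equation}

\emph{Change of measure.} Let $\chi(\K)$ be the indicator that the output on input $\K$ has supremum norm at most $(\Lambda+1)\eta$. Fix the internal randomness of the method, run it on $W$, and let $\Pi$ correspond to the points it queries. The observed values determine $\chi(W)$, $\Pi$ and $\Pi W$. Conditioning on one query at a time shows that, given these values, $(I-\Pi)W$ is a standard Gaussian element of the range of $I-\Pi$. For fixed $v\in\mathcal H$, the formula for a shifted Gaussian density then gives
\[ \mathbb E\,\chi(W+v)=\mathbb E\big[\chi(W)e^{\langle W,v\rangle-|v|^2/2}\big]=\mathbb E\big[\chi(W)e^{\langle\Pi W,v\rangle-|\Pi v|^2/2}\big]. \]
Average over $v=\pm v_\alpha$, with uniform sign and index, and over the internal randomness. Since $\cosh\ge1$, \eqref{eq:hidden} yields
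\begin{equation}\label{eq:change}
\mathbb E\,\chi(W\pm v_\alpha)\ge\tfrac34e^{-1/2}\,\mathbb E\,\chi(W).
\end{equation}

If $\|W\|\le\eta$ and the method succeeds on $W$, then $\chi(W)=1$. So $\mathbb E\,\chi(W)\ge0.99\cdot\frac34$, and the right side of \eqref{eq:change} exceeds $0.33$. Suppose that $e^L>2(\Lambda+1)\eta$. If $\|W\|\le\eta$ and the method succeeds on $W\pm v_\alpha$, its output has norm at least $e^L-\eta-\Lambda\eta>(\Lambda+1)\eta$. The left side of \eqref{eq:change} is then at most $1-0.99\cdot\frac34<0.26$, a contradiction. Hence $\Lambda+1\ge e^L/(2\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Consider the points that the method queries on the zero kernel, and take $D=\lceil6(Q/r^2)^{1/(2d)}\rceil$. Call a query $z$ \emph{close} to $\alpha$ if $|\varphi_\alpha(z)|>1/e$. By \eqref{eq:VD}, each query is close to at most $4^de^2$ indices. Since $4^de^2Q<r^2D^{2d}$, some $\alpha$ has fewer than $r^2$ close queries.

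By Bernstein's inequality, the derivatives of $\varphi_\alpha(\cos\omega)$ in the $2d$ angles are bounded by $2^dD$. Put $c=1/(6d\,2^d)$. Then $\varphi_\alpha\ge2/3>e^{-1/2}$ on the box where each angle is within $c/D$ of that of the node $\alpha$. For $D'=\lceil\pi Dr^{1/d}/c\rceil$, each side of this box contains at least $r^{1/d}$ Chebyshev nodes of order $D'$. The box thus contains a product $X'\times Y'$ of nodes of the finer tensor grid, with $|X'|=|Y'|=r$.

Some nonzero combination $u\in V_{D'}$ of the corresponding $r^2$ Lagrange functions vanishes at all close queries. Normalize its largest coefficient to have modulus one. Then $u$ has rank at most $r$, it has modulus one at a point of the box, and $\|u\|\le2^dr$ by \eqref{eq:VD}.

Since $D'=O(Q^{1/(2d)})$, we have $dD'\le n/2$ when $C$ is large enough. Let $L'=\lfloor n/(2dD)\rfloor$ and
\[ G=\frac{\eta}{2^dr}\,u\,(e\varphi_\alpha)^{L'} . \]
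This kernel lies in $\Pn\otimes\Pn$ and has rank at most $r$. It satisfies $|G|\le\eta$ at every query, and $\|G\|\ge\eta e^{L'/2}/(2^dr)$. The two kernels $\pm\operatorname{sign}(G)\max(|G|-\eta,0)$ are within $\eta$ of $\pm G$, so they have $a_r,\delta_n\le\eta$. Both vanish at every query, so the method returns the same function for both. Hence $\Lambda\eta\ge\|G\|-\eta$. The claim follows from $D\le7(Q/r^2)^{1/(2d)}$.
\end{proof}

\end{document}
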